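\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\CR}{\mathcal{R}}

\title{\LARGE \bf One Sum of Squares Hierarchy Approximates Every Minimal Attractor Set of a Polynomial ODE Inside a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear ODE may have several minimal attractor sets, separated by saddles and repellers. Existing convergent Sum-of-Squares (SOS) methods either enclose all of these objects together, or need a domain already known to lie in the basin of the desired attractor. We remove this requirement. For any polynomial vector field, any ball and each degree $d$, we give one convex determinant maximization problem whose solution is a polynomial. Certain components of its sublevel sets, called wells, are always attractor sets. We prove that every minimal attractor set in the interior of the ball lies in a well for large $d$, and that these wells converge to it in the Hausdorff and volume metrics. The number of disjoint wells never exceeds the number of minimal quasi-attractors inside the ball, and converges to it. For an exponentially stable minimal attractor set the Hausdorff error is $O(\log^2 d/d)$. With a smaller tolerance parameter, the error at attracting hyperbolic equilibria and limit cycles decays faster than any power of $d$.
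\end{abstract}

\section{Introduction}
We study Ordinary Differential Equations (ODEs)
\begin{equation}\label{ode}
\dot x(t)=f(x(t)),\qquad x(0)=x_0,
\end{equation}
where $f:\R^n\to\R^n$ is polynomial. An attractor set is a nonempty compact set that is forward invariant and asymptotically stable. It is minimal if it contains no other attractor set. Asymptotically stable equilibria, attracting limit cycles and the Lorenz attractor are minimal attractor sets. Such sets describe the regimes into which a system settles, and we would like to find them from $f$ alone.

In~\cite{JP} Jones and Peet approximated a minimal attractor set $A^*$ by $1$-sublevel sets of SOS polynomials satisfying
\begin{equation}\label{JPineq}
\nabla J(x)^Tf(x)\le-(J(x)-1)\quad\text{for all }x\in\Omega .
\end{equation}
Their approximations are themselves attractor sets. In~\cite{Sch} Schlosser combined this inequality with the linear programs of~\cite{SK} and obtained a convergent convex hierarchy. Both results on minimal attractor sets assume that $\Omega$ contains $A^*$ and lies in its basin of attraction. The attractor must therefore be isolated before it can be computed.

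For Eq.~\eqref{JPineq} this restriction is intrinsic. If the backward solution through $x$ stays in the compact set $\Omega$, then $J(x)-1\le e^{-t}\max_\Omega|J-1|$ for all $t\ge0$, so $J(x)\le1$. Every saddle, repeller and connecting orbit in $\Omega$ is thus enclosed. Accordingly, both~\cite{JP} and~\cite{Sch} cut the unstable equilibrium of the Van der Pol oscillator out of $\Omega$ by hand. The methods of~\cite{SK,Gol} target the global attractor, which also contains the unstable sets. One could require $J$ to decrease only on the level set $\{J=1\}$, but the usual SOS form of that condition is bilinear.

Our goal is a convex program that: 1) takes as input only $f$ and a ball; 2) returns sets that are certified to be attractor sets; 3) converges to each minimal attractor set inside the ball separately. We replace Eq.~\eqref{JPineq} by
\begin{equation}\label{HJ}
\nabla V(x)^Tf(x)+\|\nabla V(x)\|^2\le\eta_d\quad\text{for all }x\in\Omega,
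\end{equation}
where $\Omega$ is the ball, $V$ has degree at most $d$, and $\eta_d>0$ is an explicit tolerance independent of $f$. The SOS form of Eq.~\eqref{HJ} is a linear matrix inequality, and we maximize its determinant. Theorem~\ref{thm:main}, our main result, shows that shallow components of the sublevel sets of the maximizer achieve all three goals. It assumes nothing about basins, hyperbolicity, the number of attractors, or invariance of $\Omega$. Theorem~\ref{thm:rate} gives rates under exponential stability. To our knowledge no earlier SOS hierarchy has these properties.

The proof combines three facts. First, a solution of Eq.~\eqref{HJ} can fail to decrease only where its gradient is tiny, and a polynomial takes few values at such points. Hence most of its level sets are crossed strictly downwards. Second, at any point that is not approximately recurrent, some solution of degree $d$ decreases at a rate of at least $d^{-2}$. Third, the determinant maximizer inherits all of these decreases simultaneously, losing only a factor $O(d^n)$. The tolerance can be made small enough for the first and third facts without destroying the second.

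Each ingredient has precedents. With $\eta_d=0$, Eq.~\eqref{HJ} and its Schur complement form were used in~\cite{BWS} to bound quasi-potentials. That version can have only constant polynomial solutions (Example~\ref{ex:vdp}). The same Hamiltonian was linked to chain recurrence and Sard-type theorems in~\cite{FFR}. The bound on near-critical values is of the type due to Yomdin~\cite{Yom}. Our converse construction starts from Conley's use of chain-reachable sets~\cite{Con}. The comparison property of determinant maximizers is familiar from optimal design and analytic centers~\cite{KW,VBW}. Outside SOS programming, attractors and chain recurrence can be approximated on grids~\cite{KMV}, and complete Lyapunov functions have been computed by collocation and quadratic programming~\cite{GAHW}.

Section~\ref{sec:not} fixes notation and Section~\ref{sec:attr} collects the dynamical facts we need. Section~\ref{sec:lyap} shows how Eq.~\eqref{HJ} certifies attractor sets, and Section~\ref{sec:conv} proves a converse theorem. The optimization problem and main results are in Section~\ref{sec:sos}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

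\section{Notation}\label{sec:not}
\subsection{Sets and Set Metrics}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $D(x,A)$ for the distance from $x$ to $A$, and $B(A,r):=\{x:D(x,A)<r\}$. The interior of $A$ is $A^\circ$, and $\mu$ is Lebesgue measure. The Hausdorff metric is $D_H$, and the volume metric $D_V$ is the measure of the symmetric difference. After an affine change of coordinates the given ball is
\[
\Omega:=\{x\in\R^n:g(x)\ge0\},\qquad g(x):=1-\|x\|^2 .
\]
It lies in the cube $I:=[-1,1]^n$.

\subsection{Functions and Polynomials}
We abbreviate $\dot V:=\nabla V^Tf$. The polynomials of degree at most $d$ are $\mathcal P_d$, and those that are SOS are $\Sigma^d$. The vector $z_d$ lists the $N_d:=\binom{n+d}{n}$ monomials of degree at most $d$.

A function $u$ that is smooth near a set $X$ is of class $\G(K,\eps)$ on $X$ if
\[
|D^\alpha u(x)|\le K^{|\alpha|+1}(|\alpha|!)^2\eps^{-|\alpha|}\quad\text{for all }x\in X,\ \alpha\in\N^n .
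\]
For vectors and matrices this is meant entrywise. Constants denoted by $C$ may change from line to line and never depend on $d$.

\section{Attractor Sets Confine Closed Chains of Approximate Solutions}\label{sec:attr}
Let $\phi_f(x,t)$ be the solution map of the ODE~\eqref{ode}. It is real analytic on its domain, and we do not assume that solutions exist for all time.

\subsection{Attractor Sets and Quasi-Attractors}
\begin{defn}[\cite{JP}]
A nonempty compact set $A$ is an \textbf{attractor set} if it is forward invariant, Lyapunov stable, and uniformly attracts one of its neighborhoods. It is \textbf{minimal} if no proper subset is an attractor set. Its basin is $BOA_f(A):=\{x:\lim_{t\to\infty}D(\phi_f(x,t),A)=0\}$.
\end{defn}
We use three standard facts~\cite{BS}: the basin is open, attraction is uniform on its compact subsets, and $A$ has arbitrarily small compact forward invariant neighborhoods. We call $A$ \textbf{exponentially stable} if there are $C,\lambda>0$ with $D(\phi_f(x,t),A)\le Ce^{-\lambda t}D(x,A)$ for all $x$ near $A$ and all $t\ge0$.

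An attractor set of a smooth flow need not contain a minimal one (see~\cite{BLY}). The following classical substitute~\cite{Con,Hur} always exists.

\begin{defn}
A \textbf{quasi-attractor} is a nonempty intersection of attractor sets. It is \textbf{minimal} if no proper subset is a quasi-attractor. A minimal quasi-attractor is \textbf{isolated} if some neighborhood of it contains no other.
\end{defn}

\begin{lem}\label{lem:quasi}
The following hold.
\begin{enumerate}
\item Every attractor set contains a minimal quasi-attractor, and distinct minimal quasi-attractors are disjoint.
\item A minimal quasi-attractor $\Lambda$ is contained in every attractor set that meets it. For each $r>0$ some attractor set $A$ satisfies $\Lambda\subseteq A\subseteq B(\Lambda,r)$.
\item A minimal attractor set is an isolated minimal quasi-attractor.
\end{enumerate}
\end{lem}
\begin{proof}
If attractor sets $A$ and $A'$ meet, then $A\cap A'$ is an attractor set. Indeed, let $X$ and $X'$ range over their compact forward invariant neighborhoods inside their basins. The sets $X\cap X'$ form a base of forward invariant neighborhoods of $A\cap A'$, and each is carried into any other in finite time.

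A nonempty intersection of quasi-attractors is a quasi-attractor. With compactness and Zorn's lemma this gives 1) and the first claim of 2). By compactness, finitely many of the attractor sets defining $\Lambda$ have their intersection in $B(\Lambda,r)$. This gives the second claim.

Let $A$ be a minimal attractor set. By the first paragraph, every attractor set meeting $A$ contains $A$, so $A$ is a minimal quasi-attractor. A minimal quasi-attractor that meets $BOA_f(A)$ is closed and forward invariant. It therefore meets $A$ and equals $A$.
\end{proof}

\subsection{Closed Chains}
Fix $\tau>0$ such that solutions starting in $I$ exist for $|t|\le4\tau$.

\begin{defn}
An \textbf{$\eps$-chain} from $x_0$ to $x_k$ is a sequence $x_0,\dots,x_k$, with $k\ge1$, together with times $t_i\ge\tau$ such that $\|\phi_f(x_{i-1},t_i)-x_i\|<\eps$ for $1\le i\le k$. We let $\CR^\eps$ be the set of $x\in\Omega$ with an $\eps$-chain from $x$ to $x$. The \textbf{chain recurrent set} in $\Omega$ is $\CR:=\bigcap_{\eps>0}\CR^\eps$.
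\end{defn}

\begin{lem}\label{lem:chain}
Let $A$ be an attractor set, $X\subset BOA_f(A)$ compact and $r>0$. Then $\CR^\eps\cap X\subseteq B(A,r)$ for small $\eps$. If $A$ is exponentially stable, there is $C$ such that $\CR^\eps\cap X\subseteq B(A,C\eps)$ for small $\eps$.
\end{lem}
\begin{proof}
Shrink $r$ and enlarge $X$ so that $B(A,r)\subseteq X$. Choose an integer $p\ge1$ with $\phi_f(X,t)\subseteq B(A,r/2)$ for $t\ge p\tau$. Take an $\eps$-chain from $x\in X$ to itself. By subdividing steps we may assume $t_i\in[\tau,2\tau)$. Traverse the chain $p$ times, and let $y_0=x,y_1,\dots,y_k=x$ be every $p$-th point.

The forward orbit of $X$ has compact closure in the basin. Near this closure the maps $\phi_f(\cdot,t)$, $0\le t\le2\tau$, have a common Lipschitz constant $L$. So for small $\eps$, if $y_j\in X$ then
\[
\|y_{j+1}-\phi_f(y_j,T_j)\|\le L_p\eps,\qquad L_p:=1+L+\dots+L^{p-1},
\]
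for some $T_j\ge p\tau$. If $L_p\eps<r/2$, induction gives $y_j\in B(A,r)$ for all $j\ge1$, including $y_k=x$.

In the exponential case, fix $r$ small and $p$ large so that also $D(\phi_f(y,t),A)\le\frac12D(y,A)$ for $y\in B(A,r)$ and $t\ge p\tau$. Then $D(y_{j+1},A)\le\frac12D(y_j,A)+L_p\eps$. Since $y_k=y_0$, we get $\max_jD(y_j,A)\le2L_p\eps$.
\end{proof}

\section{A Convex Lyapunov Inequality for Certifying Several Attractor Sets at Once}\label{sec:lyap}
Throughout, $d\ge2$. Fix any sequence $h_d$ such that
\begin{equation}\label{par}
0<h_d\le d^{-2n-7},\qquad \eps_d:=\frac{\log^2(1/h_d)}{d}\to0,
\end{equation}
and define the tolerance
\begin{equation}\label{eta}
\eta_d:=\left(\frac{h_d}{16n(2d)^n}\right)^2 .
\end{equation}
The default choice is $h_d=d^{-2n-7}$, for which $\eps_d=O(\log^2d/d)$.

\begin{defn}
A \textbf{$d$-degree certificate} is a triple $(V,\sigma,s)\in\mathcal P_d\times\Sigma^{2d}\times\Sigma^{2d-2}$ with
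\begin{equation}\label{cert}
\eta_d-\dot V-\|\nabla V\|^2=\sigma+sg .
\end{equation}
\end{defn}
Every certificate satisfies Eq.~\eqref{HJ}, and also
\begin{equation}\label{slack}
\dot V(x)\le\eta_d-\sigma(x)\quad\text{for all }x\in\Omega .
\end{equation}
Unlike Eq.~\eqref{JPineq}, these conditions single out no level of $V$. Different attractors may therefore sit at different heights.

\begin{defn}\label{def:well}
Given a $d$-degree certificate, a \textbf{well} of $V$ is a connected component $S$ of $\{x\in\Omega:V(x)\le c\}$, for some $c\in\R$, such that
\[
S\subset\Omega^\circ,\quad V\ge c-h_d\text{ on }S,\quad \dot V<0\text{ on }S\cap\{V=c\}.
\]
\end{defn}

\begin{prop}\label{prop:well}
Every well is an attractor set.
\end{prop}
\begin{proof}
The sublevel set is compact and semialgebraic, so it has finitely many components. Hence $S$ has a compact neighborhood $X\subset\Omega^\circ$ with $X\cap\{V\le c\}=S$. Shrinking $X$, continuity gives $a>0$ with $\dot V\le-a$ on $X\cap\{V\ge c\}$. For $c\le c'<\min_{\partial X}V$, the set $X\cap\{V\le c'\}$ is forward invariant, and solutions in it reach $S$ by time $(c'-c)/a$. For $c'>c$ these sets form a base of neighborhoods of $S$.
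\end{proof}

The last condition in Defn.~\ref{def:well} is the one that is normally bilinear. We next show that it holds automatically at most levels.

\begin{prop}\label{prop:levels}
For any $d$-degree certificate, the compact set $E:=V(\{x\in\Omega:\dot V(x)\ge0\})\subset\R$ satisfies $\mu(E)\le h_d/2$.
\end{prop}
\begin{proof}
By Eq.~\eqref{HJ}, $\|\nabla V\|\le\sqrt{\eta_d}$ at all points of $\Omega$ where $\dot V\ge0$. Lemma~\ref{lem:sard} (Appendix B) gives $\mu(E)\le8n(2d)^n\sqrt{\eta_d}=h_d/2$.
\end{proof}

We will also need that $V$ can only decrease slowly at a point from which it never drops far.

\begin{lem}\label{lem:slow}
There is $C_1$, depending only on $f$, with the following property. Consider a $d$-degree certificate and a point $x$ such that $\phi_f(x,t)\in\Omega$ and $V(\phi_f(x,t))\ge V(x)-h_d$ for all $t\ge0$. Then $\dot V(x)\ge-C_1d\sqrt{h_d}$. In particular this holds at every point of a well.
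\end{lem}
\begin{proof}
Let $F:=1+\max_\Omega\|f\|$, and let $m\ge1$ bound the degree of $f$. Eq.~\eqref{HJ} and $\eta_d\le1$ give $\|\nabla V\|\le F$ on $\Omega$, so $|\dot V|\le F^2$ there. Theorem~\ref{thm:kellogg} then gives $|\nabla\dot V^Tf|\le L:=(d+m)^2F^3$ on $\Omega$. If $a:=-\dot V(x)>0$, Taylor's theorem at $t=a/L$ yields
\[
-h_d\le V(\phi_f(x,t))-V(x)\le-at+\tfrac12Lt^2=-\frac{a^2}{2L}.
\]
Thus $a\le\sqrt{2Lh_d}$. The last claim follows because a well is forward invariant and $V$ varies by at most $h_d$ on it.
\end{proof}

\section{Converse SOS Lyapunov Functions at Non-Recurrent Points}\label{sec:conv}
We now construct certificates for which $\sigma$ is large at a prescribed point. The tolerance shrinks as the degree grows, so a qualitative approximation argument is not enough. Instead we solve Eq.~\eqref{cert} exactly in smooth functions, with zero tolerance, and truncate the solution.

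\begin{lem}\label{lem:trunc}
For each $K$ there is $C_0\ge1$ such that the following holds for all large $d$. Suppose $C_0\eps_d\le\eps\le1$, and that $U:I\to\R$ and $b:I\to\R^k$, $k\le n$, are of class $\G(K,\eps)$ with
\begin{equation}\label{exact}
-\dot U-\|\nabla U\|^2=\|b\|^2\quad\text{on }I .
\end{equation}
Then some $d$-degree certificate has $\sigma\ge\|b\|^2-\eta_d$ on $\Omega$.
\end{lem}
\begin{proof}
Let $\bar U$ and $\bar b$ be the Chebyshev expansions of $U$ and $b$, truncated at total degree $\lfloor d/2\rfloor$. Define
\[
q:=-\nabla\bar U^Tf-\|\nabla\bar U\|^2-\|\bar b\|^2,\qquad q':=\|b\|^2-\|\bar b\|^2 .
\]
For large $d$ we have $q\in\mathcal P_d$. Let $\|\cdot\|_T$ be the submultiplicative norm of Appendix A. Subtracting Eq.~\eqref{exact} and applying Lemma~\ref{lem:cheb}.1 to each factor gives
\[
\|q\|_T+\|q'\|_T\le C\eps^{-2n-4}e^{-a\sqrt{\eps d}}\le Cd^{2n+4}h_d^{a\sqrt{C_0}},
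\]
where $C,a>0$ depend only on $K$ and $f$. Here we used $\eps\ge C_0\eps_d\ge1/d$. Choose $C_0$ with $a\sqrt{C_0}\ge4$. By Eq.~\eqref{par} the bound is then at most $Ch_d^2d^{-2n-10}$, which is below $\eta_d$ for large $d$.

Lemma~\ref{lem:cheb}.2 now gives $\eta_d+q=\sigma_0+sg$ with $\sigma_0\in\Sigma^{2d}$ and $s\in\Sigma^{2d-2}$. So $(\bar U,\|\bar b\|^2+\sigma_0,s)$ is a certificate, and $\|\bar b\|^2\ge\|b\|^2-\eta_d$ on $I$.
\end{proof}

\begin{thm}\label{thm:conv}
There are $C_0\ge1$ and $c_0>0$ such that, for all large $d$ and every $x\in\Omega\setminus\CR^{C_0\eps_d}$, some $d$-degree certificate has $\sigma(x)\ge c_0\eps_d^2-\eta_d$.
\end{thm}
\begin{proof}
Fix $0<\eps\le1$ and $x\in\Omega\setminus\CR^\eps$. In Part 1 we build a function that switches from $1$ to $0$ along solutions and does not switch back. In Part 2 we average it, obtaining a function that decreases at a constant rate in a layer containing $x$. In Part 3 we solve Eq.~\eqref{exact}. All constants $K$ below are independent of $\eps$ and $x$.

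\underline{\textbf{Part 1:}} Let $Z$ be the set of endpoints of $\eps$-chains from $x$, so that $x\notin Z$. Let $Y$ consist of all points $\phi_f(y,t)$ with $y\in Z\cup\{x\}$ and $t\ge\tau$. Appending a step to a chain shows $B(Y,\eps)\subseteq Z$.

Fix a probability density of class $\G(K,1)$ supported in the open unit ball, and rescale it to the ball of radius $\eps/2$. Let $1-u$ be its convolution with the indicator function of $B(Y,\eps/2)$. Then $u:\R^n\to[0,1]$ is of class $\G(K,\eps)$, vanishes on $Y$, and equals $1$ outside $Z$. Therefore, as long as the solution exists,
\begin{equation}\label{switch}
u(y)<1\ \Longrightarrow\ u(\phi_f(y,t))=0\quad\text{for }t\ge\tau .
\end{equation}

\underline{\textbf{Part 2:}} For $y$ near $I$ define
\[
W(y):=\frac1\tau\int_{-3\tau}^{3\tau}u(\phi_f(y,t))\,dt .
\]
By Lemma~\ref{lem:gev}, $W$ is of class $\G(K,\eps)$ on $I$. Moreover
\[
\tau\dot W(y)=u(\phi_f(y,3\tau))-u(\phi_f(y,-3\tau)).
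\]
If $u(\phi_f(y,-3\tau))<1$, then by Eq.~\eqref{switch} the integrand vanishes for $t\ge-2\tau$, so $W(y)\le1$. If $u(\phi_f(y,3\tau))>0$, the integrand equals $1$ for $t\le2\tau$, so $W(y)\ge5$. Hence
\begin{equation}\label{clock}
\dot W=-1/\tau\quad\text{wherever }1<W<5 .
\end{equation}
At $y=x$ the integrand vanishes for $t\ge\tau$, by the definition of $Y$. It equals $1$ for $t\le-\tau$, by Eq.~\eqref{switch} and $u(x)=1$. Thus $2\le W(x)\le4$.

\underline{\textbf{Part 3:}} Fix $\chi:\R\to[0,1]$ of class $\G(K,1)$, supported in $(1,5)$ and equal to $1$ on $[2,4]$. Let $\psi(w):=\int_0^w\chi^2$. Choose $\kappa>0$, independent of $\eps$ and $x$, with $\kappa\|\eps\nabla W\|^2\le1/(2\tau)$ on $I$. Set
\begin{align*}
U&:=\kappa\eps^2\psi(W),\\
b&:=\sqrt\kappa\,\eps\,\chi(W)\left(\tau^{-1}-\kappa\chi(W)^2\|\eps\nabla W\|^2\right)^{1/2}.
\end{align*}
Eq.~\eqref{clock} gives Eq.~\eqref{exact}. The radicand lies in $[1/(2\tau),1/\tau]$, where the square root is analytic, so $U$ and $b$ are of class $\G(K,\eps)$ by Lemma~\ref{lem:gev}. Also $b(x)^2\ge\kappa\eps^2/(2\tau)$. Take $C_0$ from Lemma~\ref{lem:trunc} for this $K$, and apply that lemma with $\eps=C_0\eps_d$.
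\end{proof}

Near an exponentially stable analytic manifold, a single certificate resolves distances far below $\eps_d$.

\begin{prop}\label{prop:manifold}
Let $A\subset\Omega^\circ$ be an exponentially stable attractor set that is a real analytic submanifold without boundary. There are $r_1,c_1>0$ such that, for all large $d$, some $d$-degree certificate has $\sigma(x)\ge c_1D(x,A)^2-\eta_d$ for all $x\in B(A,r_1)$.
\end{prop}
\begin{proof}
The nearest point projection $\pi$ onto $A$ is analytic near $A$. Let $\nu(x):=x-\pi(x)$, so that $\|\nu(x)\|=D(x,A)$. Choose $T>0$ with $\|\nu(\phi_f(x,T))\|\le\frac12\|\nu(x)\|$ near $A$, and let
\[
W(x):=\int_0^T\|\nu(\phi_f(x,t))\|^2dt .
\]
Near $A$ this function is analytic, nonnegative, and zero exactly on $A$. Both $\nu(\phi_f(\cdot,T))$ and $\nabla W$ vanish on $A$. Integrating their derivatives along the segment from $\pi(x)$ to $x$ gives analytic matrix functions $G$ and $H$ with
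\[
\nu(\phi_f(x,T))=G(x)\nu(x),\qquad\nabla W(x)=H(x)\nu(x).
\]
In particular $\dot W=\|G\nu\|^2-\|\nu\|^2$. On $A$, the matrix $G$ is the derivative of $\nu(\phi_f(\cdot,T))$, so $\|G\|\le\frac12$ there. Fix a small closed tubular neighborhood $X\subset\Omega$ of $A$ on which $\|G\|^2\le\frac12$, and $\kappa>0$ with $\kappa\|H\|^2\le\frac14$ on $X$.

Let $w_0:=\min_{\partial X}W>0$. Take $\chi:\R\to[0,1]$ of class $\G(K,1)$, equal to $1$ on $(-\infty,w_0/4]$ and to $0$ on $[w_0/2,\infty)$. On $X$ set
\begin{align*}
U&:=-\kappa\int_W^\infty\chi^2,\\
b&:=\sqrt\kappa\,\chi(W)\left(I_n-G^TG-\kappa\chi(W)^2H^TH\right)^{1/2}\nu,
\end{align*}
where $I_n$ is the identity matrix. The matrix in parentheses has eigenvalues in $[\frac14,1]$, so its square root is an analytic function of its entries. Both $U$ and $b$ vanish near $\partial X$. Extended by zero, they are of class $\G(K,1)$ for some $K$ and satisfy Eq.~\eqref{exact}. Near $A$ we have $\|b\|^2\ge\kappa\|\nu\|^2/4$. Apply Lemma~\ref{lem:trunc} with $\eps=1$.
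\end{proof}

\section{A Family of SOS Problems for Approximating All Minimal Attractor Sets}\label{sec:sos}
The certificates of Section~\ref{sec:conv} depend on the point $x$ and on the unknown solution map. We now show that one convex problem, posed from $f$ alone, does nearly as well as all of them.

\subsection{The Determinant Maximization Problem}
For $V\in\mathcal P_d$ define $L_V\in\R^{N_d\times n}$ by $\nabla V=L_V^Tz_d$. This matrix is linear in $V$. Consider
\begin{align}\label{opt}
&\max_{V,Q,s}\ \log\det M\quad\text{such that}\\ \nonumber
&M=\begin{bmatrix}Q&L_V\\L_V^T&I_n\end{bmatrix}\succeq0,\qquad V\in\mathcal P_d,\quad V(0)=0,\\ \nonumber
&\eta_d-\nabla V^Tf=z_d^TQz_d+sg,\qquad s\in\Sigma^{2d-2}.
\end{align}
The objective is concave, and the constraints are linear equations and linear matrix inequalities. By Schur complements, each feasible point gives a certificate $(V,\sigma,s)$ with
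\begin{equation}\label{schur}
\sigma=z_d^T(Q-L_VL_V^T)z_d=\min_{w\in\R^n}\begin{bmatrix}z_d\\w\end{bmatrix}^T\!M\begin{bmatrix}z_d\\w\end{bmatrix}.
\end{equation}
Conversely, every certificate arises in this way once $V(0)$ is subtracted from $V$.

\begin{lem}\label{lem:dom}
Opt.~\eqref{opt} attains its maximum at some $M^*\succ0$. Let $(V_d,\sigma_d,s_d)$ come from any feasible point with $\det M_d\ge\frac12\det M^*$. Then every $d$-degree certificate satisfies $\sigma\le8(N_d+n)\sigma_d$ on $\R^n$.
\end{lem}
\begin{proof}
We have the identity
\[
d+1=\sum_{k=0}^d\|x\|^{2k}+g(x)\sum_{k=1}^d\sum_{j=0}^{k-1}\|x\|^{2j},
\]
whose first sum has a positive definite diagonal Gram matrix. Rescaling gives a feasible point with $V=0$ and $M\succ0$.

The feasible set is closed. On it, Eq.~\eqref{HJ} bounds $\nabla V$ on $\Omega$, and hence bounds the nonnegative functions $z_d^TQz_d$ and $sg$ there. Integrating over $\Omega$ bounds $Q$ and $s$. So the maximum is attained, at some $M^*\succ0$.

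Write $k:=N_d+n$ and let $M$ be feasible. Differentiating the objective along the segment from $M^*$ to $M$ gives $\operatorname{Trace}((M^*)^{-1}M)\le k$. Hence $M\preceq kM^*$.

The eigenvalues $\lambda_i$ of $(M^*)^{-1}M_d$ thus satisfy $\sum_i\lambda_i\le k$, and by assumption $\sum_i\log\lambda_i\ge-1$. The nonnegative numbers $\lambda_i-1-\log\lambda_i$ therefore sum to at most $1$, which forces $\lambda_i\ge e^{-2}>1/8$. So $M\preceq8kM_d$, and Eq.~\eqref{schur} completes the proof.
\end{proof}

From now on $V_d$ is any polynomial as in Lemma~\ref{lem:dom}, so exact optimality is not needed. Define
\[
R_d:=\{x\in\Omega:\dot V_d(x)\ge-d^{-n-2}\}.
\]

\begin{prop}\label{prop:Rd}
For all large $d$ we have $R_d\subseteq\CR^{C_0\eps_d}$. Moreover, $R_d$ contains every point at which $V_d$ satisfies the hypothesis of Lemma~\ref{lem:slow}, and hence every well of $V_d$.
\end{prop}
\begin{proof}
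Let $x\in\Omega\setminus\CR^{C_0\eps_d}$. Theorem~\ref{thm:conv}, Lemma~\ref{lem:dom} and Eq.~\eqref{slack} give
\[
\dot V_d(x)\le2\eta_d-\frac{c_0\eps_d^2}{8(N_d+n)} .
\]
Here $\eta_d\le d^{-n-2}$, $N_d+n\le Cd^n$ and $\eps_d\ge(\log^2d)/d$. So the right side is less than $-d^{-n-2}$ for large $d$. The second claim holds because $C_1d\sqrt{h_d}\le C_1d^{-n-5/2}$.
\end{proof}

\subsection{Convergence of the Wells}
Let $\Q$ be the collection of minimal quasi-attractors contained in $\Omega^\circ$. By Lemma~\ref{lem:quasi} it includes every minimal attractor set in $\Omega^\circ$. Let $\#\Q\in\N\cup\{\infty\}$ be its number of members.

\begin{thm}\label{thm:main}
Let $f$ be any polynomial vector field, let $h_d$ and $\eta_d$ satisfy Eqs.~\eqref{par} and~\eqref{eta}, and let $V_d$ be as in Lemma~\ref{lem:dom}.
\begin{enumerate}
\item For every $d$, each well of $V_d$ is an attractor set and contains a member of $\Q$.
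\item Let $\Lambda\in\Q$ and $r>0$. For all large $d$, the set $B(\Lambda,r)$ contains a well of $V_d$, and each well $S$ meeting $\Lambda$ satisfies $\Lambda\subseteq S\subseteq B(\Lambda,r)$.
\item Let $\Lambda\subset\Omega^\circ$ be a minimal attractor set, or any isolated member of $\Q$. For all large $d$ some well $S_d$ of $V_d$ contains $\Lambda$. For every choice of such wells,
\[
\lim_{d\to\infty}D_H(S_d,\Lambda)=\lim_{d\to\infty}D_V(S_d,\Lambda)=0 .
\]
\item The largest number $p_d$ of pairwise disjoint wells of $V_d$ satisfies $p_d\le\#\Q$ and $\lim_{d\to\infty}p_d=\#\Q$.
\item Suppose $\Q$ is finite and nonempty. For all large $d$, each well contains exactly one member of $\Q$. The union of all wells converges to the union of the members of $\Q$ in $D_H$ and $D_V$.
\end{enumerate}
\end{thm}
\begin{proof}
\underline{\textbf{Proof of 1):}} This follows from Prop.~\ref{prop:well} and Lemma~\ref{lem:quasi}.1.

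\underline{\textbf{Proof of 2):}} We may assume $B(\Lambda,r)\subseteq\Omega^\circ$. By Lemma~\ref{lem:quasi}.2 there is an attractor set $A$ with $\Lambda\subseteq A\subseteq B(\Lambda,r)$. Choose a compact forward invariant neighborhood $X$ of $A$ inside $B(\Lambda,r)\cap BOA_f(A)$. Since $\eps_d\to0$, Lemma~\ref{lem:chain} and Prop.~\ref{prop:Rd} give
\begin{equation}\label{moat}
R_d\cap X\subseteq X^\circ\quad\text{for all large }d .
\end{equation}
A well is a connected subset of $R_d$, so it avoids $\partial X$. If it meets $\Lambda$, it therefore lies in $X$. It also contains $\Lambda$, by Lemma~\ref{lem:quasi}.2.

It remains to find a well in $X$. Let $v:=\min_XV_d$. By Prop.~\ref{prop:levels} there is $c\in(v,v+h_d]$ such that $\dot V_d<0$ on $\Omega\cap\{V_d=c\}$. Let $S_0:=X\cap\{V_d\le c\}$, which is nonempty. The forward solution from any $y\in S_0$ stays in $X$, where $V_d\ge v\ge V_d(y)-h_d$. So $y\in R_d$ by Prop.~\ref{prop:Rd}, and $y\in X^\circ$ by Eq.~\eqref{moat}. Thus $S_0$ is both closed and open in $\{x\in\Omega:V_d(x)\le c\}$. It is therefore a union of components of this sublevel set, each of which satisfies Defn.~\ref{def:well}.

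\underline{\textbf{Proof of 3):}} By Lemma~\ref{lem:quasi}.3, $\Lambda$ is isolated in either case. Choose $r$ such that $B(\Lambda,r)$ contains no other member of $\Q$. By 2) this neighborhood contains a well for large $d$, and by 1) that well contains $\Lambda$. Both limits follow from 2), since $\mu(B(\Lambda,r)\setminus\Lambda)\to0$ as $r\to0$ for compact $\Lambda$.

\underline{\textbf{Proof of 4):}} By 1), disjoint wells contain distinct members of $\Q$. Conversely, any finitely many members of $\Q$ have pairwise disjoint neighborhoods. By 2), each of these contains a well for large $d$.

\underline{\textbf{Proof of 5):}} Take any $r$ so small that the sets $B(\Lambda,r)$, $\Lambda\in\Q$, are pairwise disjoint, and let $d$ be large. Each well contains some $\Lambda$ by 1), and lies in $B(\Lambda,r)$ by 2). Each $\Lambda$ is isolated, so it lies in a well by 3). The union of the wells is thus between $\bigcup\Q$ and $B(\bigcup\Q,r)$.
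\end{proof}

\subsection{Rates of Convergence}
The following bounds depend only on local properties of the attractor. The dynamics elsewhere in $\Omega$ may be arbitrary.

\begin{thm}\label{thm:rate}
Let $A\subset\Omega^\circ$ be an exponentially stable minimal attractor set, and let $S_d$ be any well of $V_d$ containing $A$. For all large $d$:
\begin{enumerate}
\item $D_H(S_d,A)\le C\eps_d$. For $h_d=d^{-2n-7}$ this is $O(\log^2d/d)$.
\item If $A$ is also a real analytic submanifold without boundary, then $D_H(S_d,A)\le Cd^{(n+1)/2}h_d^{1/4}$. For $h_d=\min\{d^{-2n-7},e^{-d^\beta}\}$ with $0<\beta<\frac12$, this is $O(e^{-d^\beta/5})$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $X$ be a compact neighborhood of $A$ in its basin. Theorem~\ref{thm:main} and Prop.~\ref{prop:Rd} give $S_d\subseteq X\cap\CR^{C_0\eps_d}$ for large $d$. Now 1) follows from Lemma~\ref{lem:chain}.

For 2), we have $S_d\subseteq B(A,r_1)$ for large $d$. Lemma~\ref{lem:slow}, Eq.~\eqref{slack}, Lemma~\ref{lem:dom} and Prop.~\ref{prop:manifold} give, for $x\in S_d$,
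\[
-C_1d\sqrt{h_d}\le\dot V_d(x)\le2\eta_d-\frac{c_1D(x,A)^2}{8(N_d+n)} .
\]
Hence $D(x,A)^2\le Cd^{n+1}\sqrt{h_d}$.
\end{proof}
Attracting hyperbolic equilibria and periodic orbits satisfy the hypotheses of 2).

\subsection{The Same Polynomial Locates the Unstable Recurrent Sets}
Saddles and repellers outside the wells can also be read off from $V_d$. The next result applies, for instance, whenever the ODE has a global attractor in $\Omega^\circ$.

\begin{cor}
Suppose $\Omega\subset BOA_f(A_0)$ for some attractor set $A_0\subset\Omega^\circ$, not necessarily minimal. Then $\CR\subseteq R_d\subseteq\CR^{C_0\eps_d}$ for all large $d$, and $D_H(R_d,\CR)\to0$.
\end{cor}
\begin{proof}
Let $x\in\CR$. Lemma~\ref{lem:chain} gives $x\in A_0$. Suppose that $V_d(\phi_f(x,T))<V_d(x)-h_d$ for some $T>0$. By Prop.~\ref{prop:levels} there are levels $c<c'$ strictly between $V_d(\phi_f(x,T))$ and $V_d(x)$, with $\dot V_d<0$ on $\Omega\cap\{c\le V_d\le c'\}$.

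The set $A:=A_0\cap\{V_d\le c\}$ is compact, forward invariant and contains $\phi_f(x,T)$. Let $X\subset\Omega$ range over compact forward invariant neighborhoods of $A_0$, and let $c''$ range over $(c,c']$. The sets $X\cap\{V_d\le c''\}$ form a base of forward invariant neighborhoods of $A$, and each is carried into any other in finite time. So $A$ is an attractor set whose basin contains $x$. Lemma~\ref{lem:chain} gives $x\in A$, contradicting $V_d(x)>c$. Thus $x$ satisfies the hypothesis of Lemma~\ref{lem:slow}, and both inclusions follow from Prop.~\ref{prop:Rd}.

Finally, let $x_k\in\CR^{\delta_k}$ with $\delta_k\to0$ and $x_k\to x$. Subdivide a closed $\delta_k$-chain at $x_k$ so that its first step lasts less than $2\tau$, and replace both endpoints by $x$. Each jump grows by at most $C\|x_k-x\|$, so $x\in\CR$. Compactness of $\Omega$ now gives $D_H(R_d,\CR)\to0$.
\end{proof}

\section{Examples}\label{sec:ex}
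These examples are consequences of the theorems, not numerical experiments. In each one the ball is first rescaled to the unit ball.

\begin{ex}[Van der Pol oscillator]\label{ex:vdp}
The system $\dot x_1=x_2$, $\dot x_2=(1-x_1^2)x_2-x_1$ has a hyperbolic limit cycle that attracts every nonzero solution. Let $\Omega$ be any ball with the cycle in its interior. Every solution of Eq.~\eqref{JPineq} has $J\le1$ on the whole region bounded by the cycle. In contrast, the cycle is the only member of $\Q$. The wells of $V_d$ converge to it at the rate in Theorem~\ref{thm:rate}.2.

The positive tolerance is essential here. A polynomial with $\dot V\le0$ on $\Omega$ is constant on the cycle. The cycle lies on no algebraic curve~\cite{Oda}, so $V$ is constant everywhere.
\end{ex}

\begin{ex}[Lorenz system]
At the classical parameters $(10,28,\frac83)$, the Lorenz attractor $A$ is an attractor set and is the $\omega$-limit set of one of its points~\cite{Tuc}. The solution from that point enters the basin of any attractor set contained in $A$, so $A$ is minimal. For any ball with $A$ in its interior, Theorem~\ref{thm:main} gives wells converging to the strange attractor itself. On a large ball, Eq.~\eqref{JPineq} must also enclose the two nonzero equilibria and their unstable manifolds.
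\end{ex}

\begin{ex}[Many attractors]
Let $\dot x_i=x_i-x_i^3$ for $1\le i\le n$, on a ball of radius greater than $\sqrt n$ about the origin. Eq.~\eqref{JPineq} forces $J\le1$ on all of $[-1,1]^n$. Here $\Q$ consists of the $2^n$ vertices of this cube. For large $d$ we have $p_d=2^n$, and the wells shrink to the vertices.
\end{ex}

\section{Conclusion}\label{sec:end}
One convex program per degree, built from a polynomial vector field and a ball, approximates every minimal attractor set inside the ball by certified attractor sets. No information about basins is needed.

Some limitations remain. The tolerance in Eq.~\eqref{eta} has not been optimized and would require high precision arithmetic. Extracting wells from $V_d$ is a separate semialgebraic computation~\cite{BPR}. We give no test for when all attractors have been found. For a non-isolated minimal quasi-attractor we prove that wells appear in each of its neighborhoods, but not that a well contains it.

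\section{Appendix A: Results on Polynomial Approximation}
\begin{thm}[Kellogg~\cite{Kel}]\label{thm:kellogg}
If $p\in\mathcal P_k$, then $\max_\Omega\|\nabla p\|\le k^2\max_\Omega|p|$.
\end{thm}

\begin{lem}[Gevrey functions; see {\cite[Sec.~4]{BM}}]\label{lem:gev}
Real analytic functions are of class $\G(K,1)$ on compact sets, for some $K$, and there are cutoff functions of this class. For $0<\eps\le1$, the following operations take functions of class $\G(K,\eps)$ to functions of class $\G(K',\eps)$, where $K'$ depends only on $K$ and the dimensions: sums, products, $u\mapsto\eps\,\partial u/\partial x_i$, and composition on either side with a map of class $\G(K,1)$.
\end{lem}
For $\eps=1$ these are the classical properties of the Gevrey class of order two, with cutoffs built from $e^{-1/t}$. The general case follows by substituting $x=\eps y$. An inner map $\Phi$ then becomes $\eps^{-1}\Phi(\eps y)$. Its derivatives of positive order, the only ones entering the chain rule, are no larger than those of $\Phi$.

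Let $T_\alpha(x):=\prod_iT_{\alpha_i}(x_i)$ be the tensor Chebyshev polynomials. For $u=\sum_\alpha u_\alpha T_\alpha$ on $I$, let $\|u\|_T:=\sum_\alpha|u_\alpha|$. This norm dominates the supremum norm on $I$. It is submultiplicative because $2T_jT_k=T_{j+k}+T_{|j-k|}$. The second part of the next lemma is a known device (compare~\cite{GKV}).

\begin{lem}\label{lem:cheb}
The following hold.
\begin{enumerate}
\item Let $u$ be of class $\G(K,\eps)$ on $I$ with $\eps\le1$, and let $\bar u:=\sum_{|\alpha|\le\ell}u_\alpha T_\alpha$. There are $C,a>0$, depending only on $K$ and $n$, such that for $|\beta|\le1$,
\begin{align*}
\|D^\beta u\|_T+\|D^\beta\bar u\|_T&\le C\eps^{-n-2},\\
\|D^\beta(u-\bar u)\|_T&\le C\eps^{-n-2}e^{-a\sqrt{\eps\ell}} .
\end{align*}
\item If $q\in\mathcal P_d$ and $\eta\ge\|q\|_T$, then $\eta+q\in\Sigma^{2d}+g\Sigma^{2d-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:gev}, $u(\cos\theta_1,\dots,\cos\theta_n)$ is of class $\G(K',\eps)$. Let $\alpha\ne0$ and $j:=\max_i\alpha_i$. Integrating by parts $k$ times gives $|u_\alpha|\le2^nK'(K'k^2/(\eps j))^k$. Taking $k=\lfloor e^{-1}\sqrt{\eps j/K'}\rfloor$ yields $|u_\alpha|\le Ce^{-2a\sqrt{\eps|\alpha|}}$ for some $a>0$. The Chebyshev coefficients of $T_k'$ are nonnegative and sum to $k^2$, so $\|D^\beta T_\alpha\|_T\le1+|\alpha|^2$. Now 1) follows from
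\[
\sum_\alpha(1+|\alpha|^2)e^{-a\sqrt{\eps|\alpha|}}\le C\eps^{-n-2}.
\]

For 2), $\eta+q$ is a nonnegative combination of the polynomials $1\pm T_\alpha$ with $|\alpha|\le d$. Each lies in the required cone, because
\begin{align*}
1\pm T_\alpha&=\tfrac12(1\pm T_\alpha)^2+\tfrac12(1-T_\alpha^2),\\
1-T_\alpha^2&=\sum_i\big(1-T_{\alpha_i}(x_i)^2\big)\prod_{j<i}T_{\alpha_j}(x_j)^2,\\
1-T_k(x_i)^2&=\Big(g+\sum_{j\ne i}x_j^2\Big)\big(T_k'(x_i)/k\big)^2\quad(k\ge1).\qedhere
\end{align*}
\end{proof}

\section{Appendix B: Near-Critical Values of Polynomials}
The following is a quantitative Sard theorem in the sense of~\cite{Yom}. We need an explicit constant, so we include a proof. It follows the valley-line method of~\cite{DK}.

\begin{lem}\label{lem:sard}
Let $V\in\mathcal P_d$ and $\gamma>0$. The set $E_\gamma:=V(\{x\in\Omega:\|\nabla V(x)\|\le\gamma\})$ satisfies $\mu(E_\gamma)\le8n(2d)^n\gamma$.
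\end{lem}
\begin{proof}
Define $\Phi:\R^{n+1}\to\R^n$ by
\[
\Phi(x,\lambda):=\nabla(\|\nabla V\|^2)(x)+2\gamma^2x-\lambda\nabla V(x).
\]
Its components have degree at most $2d$. By Sard's theorem there is $a\in\R^n$, with $\|a\|\le\frac12$, such that $2\gamma^2a$ is a regular value. So $\Gamma:=\Phi^{-1}(2\gamma^2a)$ is a smooth curve, possibly empty. Let
\[
p(x):=\|\nabla V(x)\|^2+\gamma^2\|x-a\|^2,
\]
and let $\Gamma'$ be the part of $\Gamma$ where $p\le4\gamma^2$. On $\Gamma'$ we have $\|\nabla V\|\le2\gamma$ and $\|x-a\|\le2$.

Let $c\in E_\gamma$ be a regular value of $V$. Since $p$ is coercive, it attains its minimum on $\{x\in\R^n:V(x)=c\}$. This minimum is at most $\gamma^2+\frac94\gamma^2<4\gamma^2$. A minimizer and its Lagrange multiplier form a point of $\Gamma'$. The critical values of $V$ have measure zero, so
\[
\mu(E_\gamma)\le\int_{\Gamma'}|dV|\le2\gamma\sum_{i=1}^n\int_{\Gamma'}|dx_i| .
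\]
Almost every $t$ is a regular value of $x_i$ restricted to $\Gamma$. For such $t$, the points of $\Gamma\cap\{x_i=t\}$ are nonsingular solutions of $n$ equations of degree at most $2d$ in $n$ unknowns. By B\'ezout's theorem there are at most $(2d)^n$ of them. On $\Gamma'$ the coordinate $x_i$ ranges in an interval of length $4$. The area formula therefore gives $\int_{\Gamma'}|dx_i|\le4(2d)^n$.
\end{proof}

\end{document}
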